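\documentclass[preprint,11pt]{elsarticle}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vv}{\mathbf v}
\DeclareMathOperator{\conv}{conv}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{When Does Density-Induced Clustering Depend on the Time Step?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The density-induced consensus protocol clusters data by applying the Euler scheme to an ODE in which a point moves only if its $\delta$-ball contains more than $m$ points. We ask whether the clustering settles as the time step tends to zero. In dimension $d\geq2$, it does so for almost every dataset of every size if and only if $m\leq 2$. For $m\leq2$, almost every set of $N$ points generates a unique solution, whose interaction graph switches at most $N^3/2$ times. For $m\geq3$, $d\geq 2$ and large $N$, there is an open set of data on which the scheme returns one large cluster for some arbitrarily small steps and two for others. For these $m$ and $d$, and for uniform random data with $N\delta^d$ tending to a positive constant, the Filippov solution is non-unique with probability tending to one.
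\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

This paper asks whether the density-induced consensus protocol (DI protocol), proposed as a clustering method by Minakowski and Peszek \cite{MP}, assigns a definite clustering to a typical dataset. The answer depends on the density threshold $m$. The contributions are as follows.
\begin{itemize}
\item For $m\leq2$ and almost all data: uniqueness of the solution, a cubic bound on the total number of switches, and independence of the clusters from the small time step.
\item For $m\geq3$ and dimension $d\geq2$: open sets of data on which the number of clusters keeps changing as the time step tends to zero.
\item For $m\geq 3$ and $d\geq 2$: non-uniqueness, with probability tending to one, for large uniform samples in the scaling used in \cite{MP}.
\item For $m\geq4$ and $d\geq2$: open sets of data with no global Carath\'eodory solution.
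\end{itemize}

The data are the initial positions of $N$ agents in $\R^d$. Given $\delta>0$ and an integer $m\geq1$, they evolve by
\begin{equation}\label{ode}
\dot x_i=f_i(\vx):=\sum_{j\in\cN_i}(x_j-x_i),\qquad \vx=(x_1,\dots,x_N).
\end{equation}
Here $\cN_i=\{j:|x_j-x_i|<\delta\}$ if this set has more than $m$ elements, and $\cN_i=\emptyset$ otherwise. Thus only the core points in the sense of DBSCAN \cite{DBSCAN} move. Agents that end up together receive the same label. In practice one iterates
\begin{equation}\label{euler}
\vx^{k+1}=\vx^k+h_kf(\vx^k),\qquad\mbox{where}\quad h_k=h\quad\mbox{or}\quad h_k=hK_0/K_k,
\end{equation}
and $K_k=\max\{m,\max_i\#\cN_i\}$ is evaluated at $\vx^k$. We call these the constant and the adaptive rule. The experiments in \cite{MP} use the adaptive rule with $h=1/K_0$, and that paper allows other sufficiently small steps as well.

The step is meant to be a numerical parameter, so the labels should stop depending on it once it is small. Since $f$ is discontinuous, one expects exceptions, caused by exact ties between distances and $\delta$. In the usual bounded confidence models the exceptional data form a null set. The DI protocol, however, produces ties by itself. An agent that is pulled away from a neighbor may fall below the density threshold on losing it. It then stops at distance $\delta$ from that neighbor and waits there. The scheme \eqref{euler} stops it slightly further away, by an amount which records the rounding of the exit time to the time grid. We show that the dynamics can later read this amount and amplify it.

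Section \ref{sec:prev} reviews related work and Section \ref{sec:dyn} states the results. Section \ref{sec:data} describes the dataset behind the negative results. The proofs are collected in Section \ref{sec:math}, and Section \ref{sec:conc} lists what remains open.

{\bf Notation.} We rescale so that $\delta=1$, except in the statement of Theorem \ref{th3}. Two different agents are \emph{neighbors} if their distance is less than $1$, and they form a \emph{contact} if it equals $1$. An agent is \emph{active} if it has at least $m$ neighbors, and \emph{frozen} otherwise.

\section{Previous research}\label{sec:prev}

\subsection{Consensus dynamics}

For $m=1$, system \eqref{ode} is the continuous-time version of the Hegselmann--Krause model \cite{HK}. Blondel, Hendrickx and Tsitsiklis \cite{BHT} proved existence and uniqueness for almost all data on the line, and Ceragioli and Frasca \cite{CF} studied its generalized solutions. The closest work to ours is that of Piccoli and Rossi \cite{PR}. For symmetric bounded confidence models in any dimension, they prove existence for all data and uniqueness for almost all data, for several notions of solution, including limits of Euler schemes. Ceragioli, Frasca, Piccoli and Rossi \cite{CFPR} extend almost everywhere uniqueness to the non-symmetric nearest neighbor model. Theorem \ref{th1} carries this picture to $m=2$. It adds a bound on the total number of switches, which I have not found in the literature even for $m=1$. Theorem \ref{th2} shows that the picture fails for $m\geq 3$ and $d\geq2$.

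The density threshold was introduced by Minakowski, Mucha and Peszek \cite{MMP} in a second-order model. They obtain well-posedness by evaluating the neighbor sets with a positive delay, precisely to avoid contacts \cite[Remark 3]{MMP}. The first-order protocol has no delay. The collapse theorem of \cite{MP} concerns densely packed clusters, whose agents are all active, and our examples do not contradict it. Chazelle and Wang \cite{CW} studied immobile agents in discrete time. We use the same standard truncated quadratic energy as they do.

\subsection{Loss of determinacy in nonsmooth systems}

Our general reference is \cite{Fil}. Jeffrey \cite{J} showed that a discontinuous vector field can funnel trajectories into points from which the continuation is not unique. Jeffrey, Kafanas and Simpson \cite{JKS} observed erratic behavior of the Euler scheme near intersecting discontinuity surfaces. Randomness that survives the removal of a regularization is known as spontaneous stochasticity, see \cite{DMR}. The general phenomenon is therefore known. Here the vector field is prescribed, and we determine, for $d\geq2$, exactly for which thresholds the phenomenon occurs on a set of data of positive measure.

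\section{Small time step dynamics of the DI protocol}\label{sec:dyn}

An absolutely continuous curve is a \emph{Carath\'eodory solution} if it satisfies \eqref{ode} at almost every time. It is a \emph{Filippov solution} if
\[
\dot\vx\in\bigcap_{r>0}\overline{\conv}\,f\big(B(\vx,r)\big)
\]
at almost every time. Filippov's definition also discards null sets from the ball. This changes nothing here, because $f(\vx)=\lim_{s\downarrow1}f(s\vx)$ and $f$ is continuous near $s\vx$ for $s>1$ close to $1$. Every Carath\'eodory solution is a Filippov solution.

The \emph{Euler polygon} interpolates linearly between the values $\vx^k$ at the times $h_0+\dots+h_{k-1}$. Under both rules $h/N\leq h_k\leq Nh$. The polygons are uniformly Lipschitz, and every locally uniform limit of them as $h\to0$ is a Filippov solution \cite[\S7]{Fil}.

\begin{defi}
The \emph{final partition} of a trajectory of \eqref{ode} or \eqref{euler} puts two agents in the same class if their distance tends to zero as time tends to infinity. Classes with more than $m$ agents are \emph{clusters}. A datum is \emph{step independent}, for a given rule, if the final partition of \eqref{euler} is the same for all sufficiently small $h$.
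\end{defi}

\begin{theo}\label{th1}
Let $m\leq2$, and let $d$ and $N$ be arbitrary. Every datum has a global Carath\'eodory solution. For almost every datum:
\begin{enumerate}
\item the Filippov solution is unique, its neighbor graph switches at most $N^3/2$ times in $[0,\infty)$, and it converges as $t\to\infty$;
\item under either rule, the Euler polygons converge to this solution locally uniformly as $h\to0$, and have the same final partition as the solution for all small $h$.
\end{enumerate}
\end{theo}

The main result shows that the restriction on $m$ is sharp.

\begin{theo}\label{th2}
Let $m\geq3$, $d\geq2$, $0<p<1$ and $0<\varepsilon<\min\{p,1-p\}$. For every sufficiently large $n$ and $N=2n+3m+1$, there are a nonempty open set $U_n\subset\R^{dN}$ and a function $T:U_n\to(0,\infty)$ with the following property. For $\vx^0\in U_n$ and $0<h\leq n^{-4}$, let
\begin{equation}\label{xi}
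\xi(h)\in[0,1)\quad\mbox{be the fractional part of}\quad\frac{m\,T(\vx^0)}{\log(1-mh)}.
\end{equation}
Then, under either rule, the scheme \eqref{euler} produces
\begin{enumerate}
\item exactly one cluster, with $2n+m+1$ agents, if $\xi(h)\leq p-\varepsilon$;
\item exactly two clusters, with $n+m$ and $n$ agents, if $\xi(h)\geq p+\varepsilon$.
\end{enumerate}
No datum in $U_n$ is step independent. Each has a Filippov solution with one cluster and another with two.
\end{theo}

\begin{remark}
Other large values of $N$ are covered by adding one distant agent. Together, the two theorems say that for $d\geq2$, almost all data of every size are step independent if and only if $m\leq2$. The planar experiments of \cite{MP} have $m=1$, while its image segmentations have $d=5$ and $m\geq8$.
\end{remark}

\begin{remark}
The quotient in \eqref{xi} equals $-T/h+mT/2+O(h)$. If $1/h$ is drawn uniformly from $[R,2R]$, then $\xi$ becomes uniform on $[0,1)$ as $R\to\infty$. The choice between one and two clusters is then a coin toss whose bias is, asymptotically, within $\varepsilon$ of the prescribed $p$. A small perturbation of the data does not remove the effect, since $U_n$ is open.
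\end{remark}

The sets $U_n$ are small, but a large sample has many places in which to contain a copy of one. The parameters in \cite{MP} are chosen with $\delta$ of order $N^{-1/d}$. In that scaling, non-uniqueness is typical.

\begin{theo}\label{th3}
Fix $m\geq3$ and $d\geq2$, and use the constant rule. Let the data be $N$ independent uniform points in $[0,1]^d$, and let $N\delta^d\to\lambda\in(0,\infty)$ as $N\to\infty$.
\begin{enumerate}
\item With probability tending to one, the Euler polygons have no limit as $h\to0$ and the Filippov solution is not unique.
\item With probability bounded away from zero for large $N$, the datum is not step independent.
\end{enumerate}
\end{theo}

For $m\leq2$ both events have probability zero, by Theorem \ref{th1}. Finally, one cannot repair the protocol by admitting only Carath\'eodory solutions.

\begin{prop}\label{pr1}
Let $m\geq4$, $d\geq2$ and $N\geq2m+1$. There is a nonempty open set of data for which \eqref{ode} has no global Carath\'eodory solution.
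\end{prop}

\section{A two-dimensional dataset with no definite clustering}\label{sec:data}

We now construct $U_n$ around a configuration lying in a plane $\R^2\subset\R^d$.

\subsection{Parameters}\label{sec:par}

Put $u=1/20$, $\ell=(1+u)/(m-1)$ and $\beta=pu/m$, so that $2\beta<\ell<1$. Define unit vectors
\[
e_0=(0,1),\qquad e_a=\big(-\tfrac{12}{13},\tfrac5{13}\big),\qquad e_b=\big(\sqrt{1-\beta^2},\beta\big).
\]
Then $\mu:=-\langle e_a,e_b\rangle\in(\frac9{10},\frac{12}{13})$. Let $q_a=(1+\ell)e_a$ and $q_b=(1+\ell)e_b$, and let $I_a$ be the segment $[e_a,q_a]$. For $\eta>0$ put
\[
z_0=(-\eta,1-\eta^3),\qquad z_1=(\eta,1-\eta^3),\qquad g=\big(2\eta,\sqrt{1-4\eta^2}\big),\qquad z_2=e_b+g.
\]
Fix $\eta$ so small that $4m\eta<\varepsilon u$ and the following hold.
\begin{itemize}
\item[(G1)] We have $|z_0|=|z_1|>1$. The curve $z(\sigma)=z_1+e^{-\sigma}(z_0-z_1)$ enters $B(0,1)$ at a time $\sigma_1>0$ and leaves it at a time $\sigma_2$, both transversally.
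\item[(G2)] We have $\langle g,e_b\rangle>0$. The curve $z_2-e^{-(\sigma-\sigma_1)}g$, $\sigma\geq\sigma_1$, which starts at $e_b$, enters $B(z_1,1)$ transversally at a time $\sigma_3$ and a point $y^*$ with $|y^*-z_2|<1/2$.
\item[(G3)] We have $|z_1-z_2|<1.1$, and each of the following distances exceeds $1$:
\begin{itemize}
\item from $z_2$ to $[z_0,z_1]$, and from $0$ to $[z_1,z_2]$;
\item from $e_b$ to $[z_0,z_1]$, and from $q_b$ to $\conv\{z_0,z_1,z_2\}$;
\item from $I_a$ to $\conv\{z_0,z_1,z_2,e_b,q_b\}$.
\end{itemize}
\end{itemize}
Condition (G1) follows from $|z_1|^2=1+\eta^2+O(\eta^3)$ and $|z_0+z_1|/2<1$. For the first two distances in (G3), note that $z_2-z_1=e_b+(\eta,0)+O(\eta^2)$. Hence
\[
|z_2-z_1|>1,\qquad \langle z_2-z_1,z_0-z_1\rangle<0,\qquad\langle z_2-z_1,z_1\rangle=\beta+O(\eta)>0,
\]
and in both cases the nearest point of the segment is $z_1$.

The remaining conditions are open, so it suffices to check them at $\eta=0$, where $z_0=z_1=g=e_0$. The identity $|re_b-e_0|^2=|e_b-re_0|^2=1+r(r-2\beta)$ gives (G2) and the distances from $e_b$ and $q_b$. For $r\geq1$, the point of the last convex hull nearest to $re_a$ is $e_0$, because $\mu+\frac5{13}>1$. Finally, $|re_a-e_0|^2=1+r(r-\frac{10}{13})>1$.

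By (G3) we can fix $\rho\in(0,1/100)$ such that the closed $\rho$-neighborhood $V$ of $[z_1,z_2]$ is at distance greater than $1$ from $0$, $q_b$ and $I_a$. We also fix $S>\sigma_2$ with $e^{-(S-\sigma_3-1)}<\rho/2$. None of these constants depends on $n$.

\subsection{Agents}

The set $U_n$ consists of the data in which every agent is at distance less than $n^{-3}$ from its position in the following table; see Fig.~\ref{fig1}. All agents lie in $B(0,2)$.
\[
\begin{array}{l|cccccccc}
\mbox{group}&o&a&b&Q_a&Q_b&F&H_1&H_2\\ \hline
\mbox{size}&1&1&1&m-1&m-1&m&n&n\\
\mbox{position}&0&(1-n^{-2})e_a&(1-n^{-2})e_b&q_a&q_b&z_0&z_1&z_2+n^{-3/2}g
\end{array}
\]

\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=2.4]
\draw[dashed] (-10:1) arc (-10:190:1);
\fill (0,0) circle (.018) node[below]{$o$};
\fill (-.90,.375) circle (.018) node[right]{$a$};
\fill (.975,.05) circle (.018) node[left]{$b$};
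\fill (-1.41,.59) circle (.03) node[left]{$Q_a$};
\fill (1.52,.08) circle (.03) node[right]{$Q_b$};
\fill (-.38,.96) circle (.03) node[above]{$F$};
\fill (.38,.96) circle (.05) node[above=3pt]{$H_1$};
\fill (1.40,.98) circle (.05) node[above=3pt]{$H_2$};
\draw[->] (-.33,.96)--(.29,.96);
\draw[->] (-.95,.396)--(-1.12,.467);
\draw[->] (1.03,.053)--(1.21,.062);
\end{tikzpicture}
\caption{The dataset, not to scale. The dashed circle bounds the range of $o$, and the arrows show the initial motion of $a$, $b$ and $F$.}\label{fig1}
\end{figure}

The mechanism is as follows. The frozen groups $Q_a$ and $Q_b$ pull $a$ and $b$ out of the range of $o$, where both freeze. Then $F$, on its way to $H_1$, cuts through this range and activates $o$. The first step of $o$ always brings $a$ back into range. Whether it also reaches $b$ depends on how far $b$ overshot. If it does not, the pull of $a$ turns $o$ away from $b$ for good. If it does, $b$ resumes its motion, is caught by $H_2$, and becomes a bridge that merges $H_1$ with $H_2$.

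\section{Mathematical proofs}\label{sec:math}

The \emph{approach speed} of agents $i,j$ with velocities $v_i,v_j$ is $\langle v_i-v_j,x_j-x_i\rangle/|x_j-x_i|$. We often use that a step with $h_k\leq1/N$ replaces each position by a convex combination of itself and the positions of its neighbors.

\subsection{Thresholds $m\leq2$}

Let $G(\vx)$ be the neighbor graph. For any graph $G$ on the agents, let $L_G$ be its Laplacian and let $P_G$ be the coordinate projection onto the vertices of degree at least $m$, which we call active in $G$. Both act on $\R^{dN}$. Put $A_G=-P_GL_G$, so that $f(\vx)=A_{G(\vx)}\vx$. Recall that the eigenvalues of $L_G$ lie in $[0,N]$.

\begin{lem}\label{jump}
Let $m\leq2$. Let $G^+$ be obtained from $G^-$ by adding a contact $\{i,j\}$ of $\vx$, and suppose that all edges of $G^+$ have length at most $1$. Put $\vv^\pm=A_{G^\pm}\vx$ and let $s^\pm$ be the corresponding approach speeds of $i,j$. If exactly $\nu$ of the agents $i,j$ are active in $G^-$, then
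\begin{equation}\label{key}
2s^-+\nu\ \leq\ |\vv^+|^2-|\vv^-|^2\ \leq\ 2s^+-\nu.
\end{equation}
\end{lem}

\begin{proof}
Only the velocities of $i$ and $j$ change. Let $e=x_j-x_i$ and $\Delta_i=|v_i^+|^2-|v_i^-|^2$. If $i$ is active in $G^-$, then $v_i^+=v_i^-+e$, so
\[
2\langle v_i^-,e\rangle+1=\Delta_i=2\langle v_i^+,e\rangle-1.
\]
If $i$ is active in neither graph, then $v_i^\pm=0$. If $i$ is active only in $G^+$, then $v_i^-=0$ and $v_i^+=w+e$ with $|w|\leq m-1\leq1$. Hence
\[
2\langle v_i^-,e\rangle=0\leq\Delta_i=2\langle v_i^+,e\rangle+|w|^2-1\leq2\langle v_i^+,e\rangle.
\]
Adding the corresponding relations for $j$ gives \eqref{key}.
\end{proof}

Starting from a datum without contacts, we build a trajectory as follows. Follow the linear flow of the current graph until a contact appears. If there are several contacts, or the contact is reached with zero approach speed, the construction \emph{fails}. Otherwise add or delete the corresponding edge and continue. We call this a \emph{crossing}.

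\begin{lem}\label{count}
Let $m\leq2$. At each crossing, the approach speeds before and after the switch have the same strict sign. There are at most $N^3/2$ crossings.
\end{lem}

\begin{proof}
If $\nu=0$, then $s^-=0$, and \eqref{key} gives $s^+\geq0$. At a crossing we have either $s^->0$ (an edge is added) or $s^+<0$ (an edge is deleted), so $\nu\geq1$. In the first case \eqref{key} gives $s^+>0$ and $|\vv^+|^2\geq|\vv^-|^2+1$. In the second it gives $s^-<0$ and $|\vv^-|^2\geq|\vv^+|^2+1$. Thus the trajectory passes to the other side of the contact, and its velocity $\vv$ increases in squared norm by at least $1$.

Consider
\[
E=\frac12\sum_{i<j}\min\{|x_i-x_j|^2,1\},\qquad W=2NE-|\vv|^2.
\]
Since $|\vv|^2\leq|L_G\vx|^2\leq N\langle\vx,L_G\vx\rangle\leq2NE$, we have $0\leq W\leq N^3/2$. Between crossings $\dot E=\langle L_G\vx,\vv\rangle=-|\vv|^2$ and $\dot\vv=-P_GL_G\vv$. As $P_G\vv=\vv$, it follows that
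\[
\dot W=-2N|\vv|^2+2\langle\vv,L_G\vv\rangle\leq0.
\]
The energy $E$ is continuous, so $W$ drops by at least $1$ at each crossing.
\end{proof}

We next record the behavior of a fixed graph $G$. With the inactive positions held fixed, the nonnegative quadratic function $\langle\vx,L_G\vx\rangle$ attains its minimum on an affine subspace. Let $\Pi_G\vx$ be the orthogonal projection of $\vx$ onto that subspace. The map $\Pi_G$ is linear. The difference $\vx-\Pi_G\vx$ lies in the range of the symmetric matrix $P_GL_GP_G$, and
\[
A_G\vx=-P_GL_GP_G(\vx-\Pi_G\vx).
\]
Consequently the flow of $A_G$, and its Euler scheme with steps in $[h/N,1/N]$, preserve $\Pi_G\vx$ and decrease $|\vx-\Pi_G\vx|$ monotonically to zero.

\begin{lem}\label{generic}
Let $m\leq2$. For almost every datum the construction never fails and, with $G$ the last graph and $\vx^\infty$ the limit of the trajectory:
\begin{enumerate}
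\item $\vx^\infty$ has no contacts;
\item $x_i^\infty=x_j^\infty$ only if $(\Pi_G\vy)_i=(\Pi_G\vy)_j$ for all $\vy$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z$ be the set of $\vy$ such that, for some graph $G$, one of the following holds:
\begin{itemize}
\item[(a)] for some $t\geq0$, the point $e^{tA_G}\vy$ has two contacts, or has a contact with zero approach speed under $A_G$;
\item[(b)] $\Pi_G\vy$ has a contact;
\item[(c)] $(\Pi_G\vy)_i=(\Pi_G\vy)_j$ for a pair for which this is not an identity in $\vy$.
\end{itemize}
Conditions (b) and (c) define proper algebraic sets. For (a), let $\Sigma_{ij}$ be the hypersurface $\{|x_i-x_j|=1\}$ and consider the map $(t,\vx)\mapsto e^{-tA_G}\vx$ from $\R\times\Sigma_{ij}$ to $\R^{dN}$. Its critical points are those at which the approach speed vanishes, and their image is null by Sard's theorem. The intersection of two different hypersurfaces $\Sigma_{ij}$ is a submanifold of codimension two, so its product with $\R$ also has a null image. Hence $Z$ is null.

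For $t>0$, consider the data whose construction reaches time $t$ and has no contact at that time. The crossings are finitely many and transversal on both sides. By the implicit function theorem these data form an open set, on which the time-$t$ map $\Phi_t$ is smooth. The same argument run backwards shows that $\Phi_t$ is a local diffeomorphism. Therefore $\Phi_t^{-1}(Z)$ is null.

Discard these sets for all rational $t>0$, together with the data having contacts. By Lemma \ref{count}, every remaining trajectory has a last linear piece. At a rational time inside that piece it lies outside $Z$. Thus the piece does not end in failure, and its limit has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Existence.} As in \cite[Proposition 3.6]{PR}, we look for a consistent choice of edges among the contacts of $\vx$. Among the graphs obtained from $G(\vx)$ by adding contacts, choose $G$ to maximize $|A_G\vx|$ and, subject to this, to have the fewest edges.

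Deleting a contact from $G$ strictly lowers $|A_G\vx|$, so its approach speed is positive by \eqref{key}. For a contact outside $G$, \eqref{key} gives $2s^-+\nu\leq0$. Either its approach speed is negative, or both of its agents are immobile under $A_G$. Hence $e^{tA_G}\vx$ has neighbor graph $G$ for all small $t>0$, and is a local solution. Since $f$ is bounded, a solution on a bounded interval has a limit at its endpoint and can be continued. A maximal solution, which exists by Zorn's lemma, is therefore global.

\emph{Assertion 1.} Take a datum as in Lemma \ref{generic}. Away from contacts $f$ is locally linear. Near a crossing there is a single discontinuity surface, and both fields cross it in the same direction. So do their convex combinations, and every Filippov solution leaves the surface at once on that side. Hence every Filippov solution coincides with the constructed trajectory. Lemmas \ref{count} and \ref{generic} give the rest.

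\emph{Assertion 2.} Uniqueness and compactness give locally uniform convergence of the polygons. Since $\vx^\infty$ has no contacts, the neighbor graph equals the last graph $G$ on a ball $B$ around $\vx^\infty$. Fix a large time $t_1$ after the last crossing, and let $\vy_h$ be the first iterate after $t_1$. As $h\to0$ we have $\vy_h\to\vx(t_1)$ and $\Pi_G\vy_h\to\vx^\infty$.

If $t_1$ is large and $h$ is small, the closed ball centered at $\Pi_G\vy_h$ with radius $|\vy_h-\Pi_G\vy_h|$ lies in $B$. All later iterates then stay in $B$ and converge to $\Pi_G\vy_h$. Agents with different positions in $\vx^\infty$ have different limits for small $h$. Agents with equal positions in $\vx^\infty$ have equal limits, by Lemma \ref{generic}.
\end{proof}

\subsection{Thresholds $m\geq3$}

We run \eqref{euler} from $\vx^0\in U_n$, with $n$ large and $h\leq n^{-4}$. The symbols $O(\cdot)$ and $o(1)$ refer to $n\to\infty$. They are uniform in $\vx^0$ and $h$, and may depend on the constants of Section \ref{sec:par}. We write $v_i=f_i(\vx^k)$. Speeds are $O(n)$ and $h_k=O(n^{-3})$. So, for a pair at distance bounded away from zero and with approach speed $s$, one step reduces the distance by $h_k(s+O(1/n))$.

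\begin{lem}\label{apriori}
Up to time $S/n$, every edge lies within one of the sets $Q_a\cup\{a\}$, $Q_b\cup\{b\}$, $F\cup H_1$, $H_2$, or joins $o$ to $F\cup\{a,b\}$, or joins $b$ to $F\cup H_1\cup H_2$. Moreover:
\begin{enumerate}
\item the groups $Q_a$ and $Q_b$ are frozen;
\item the agents $o$, $a$ and those of $H_1$, $H_2$ have speed $O(1)$, and stay within $O(1/n)$ of $0$, $e_a$, $z_1$, $z_2$ respectively;
\item each agent of $F$ has position $z(nt)+O(1/n)$ and velocity $nz'(nt)+O(1)$ at time $t$;
\item if $b$ has $\alpha_j$ neighbors in $H_j$, then
\begin{equation}\label{vb}
v_b=\alpha_1(z_1-x_b)+\alpha_2(z_2-x_b)+O(1).
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that so far only the listed edges have occurred, and that $F\cup H_1$ and $H_2$ have been cliques. Both statements are true initially. Agents of $Q_a$ and $Q_b$ then have at most $m-1$ neighbors, while $o$ and $a$ have at most $m+2$. This gives the claims about these agents.

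An agent of either clique $C$ is active and has at most two neighbors outside $C$. Its velocity is therefore $\#C\,(\bar x_C-x_i)+O(1)$, where the mean $\bar x_C$ moves with speed $O(1)$. Solving this linear recursion gives
\[
x_i(t)=\bar x_C(0)+e^{-nt}\big(x_i(0)-\bar x_C(0)\big)+O(1/n).
\]
Assertions 2 and 3 follow. They imply \eqref{vb}, also when $b$ is frozen, because then $\alpha_1,\alpha_2<m$. By \eqref{vb}, $b$ stays within $O(1/n)$ of $\conv\{e_b,z_1,z_2\}$.

These position estimates hold at the next step as well. By (G3) and $|q_a|=|q_b|>1$, they exclude all unlisted edges, and they keep both cliques intact. The lemma follows by induction.
\end{proof}

By Lemma \ref{apriori} and (G1), the agents of $F$ enter the range of $o$ at times $\sigma_1/n+O(n^{-2})$, with approach speeds of order $n$. None leaves before $\sigma_2/n-O(n^{-2})$, and all are outside from $\sigma_2/n+O(n^{-2})$ to $S/n$. Let $k_0$ be the first step at which all of them are neighbors of $o$. The \emph{passage} lasts from $k_0$ until the first of them leaves. Let $\chi_a,\chi_b\in\{0,1\}$ indicate the edges $\{o,a\}$ and $\{o,b\}$.

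The next lemma shows how the rounding error selects the outcome.

\begin{lem}\label{decide}
There is $T=T(\vx^0)>0$ for which the following holds, with $\xi$ given by \eqref{xi}. Up to step $k_0+1$ we have $x_b=e_b+O(n^{-2})$, and $H_2$ has no outside neighbors. From step $k_0+1$ on, as long as the passage lasts and $b$ has had no neighbor in $H_1\cup H_2$:
\begin{enumerate}
\item if $\xi\leq p-\varepsilon$, then $\chi_b=1$;
\item if $\xi\geq p+\varepsilon$, then $\chi_b=0$ and $|x_b-x_o|$ grows at rate at least $1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Until $F$ arrives, $o$ has at most two neighbors and is frozen, since $m\geq3$. Initially $b$ has exactly the $m$ frozen neighbors $Q_b\cup\{o\}$. Its velocity is
\[
(m-1)\ell e_b-e_b+O(n^{-2})=ue_b+O(n^{-2}).
\]
It therefore loses $o$ after a time $O(n^{-2})$ and freezes. It does not reach the range of $H_2$, which stays in its initial ball, because $n^{-2}=o(n^{-3/2})$.

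During this motion $K_k=K_0=n+m$, so $h_k=h$ under both rules. If $\bar q$ is the mean of $Q_b\cup\{o\}$, then $x_b^k=\gamma(k\tilde h)$, where
\[
\gamma(t)=\bar q+e^{-mt}(x_b^0-\bar q),\qquad \tilde h=-\frac{\log(1-mh)}m.
\]
Let $T$ be the first time at which $|\gamma(T)-x_o^0|=1$. It depends only on the datum. The agent stops at step $\lceil T/\tilde h\rceil$, that is, at the point $\gamma(T+\xi\tilde h)$. The agent $a$ behaves in the same way. After both have stopped,
\begin{equation}\label{park}
|x_b-x_o|=1+h\big(u\xi+o(1)\big),\qquad 1\leq|x_a-x_o|\leq1+h\big(u+o(1)\big).
\end{equation}
Now $o$ can be activated only by all $m$ agents of $F$. Hence $o$, $a$ and $b$ keep these positions up to step $k_0$.

During the period considered in the lemma, $x_b=e_b+O(1/n)$ by \eqref{vb}. The agent $a$ is active exactly when $\chi_a=1$, and likewise for $b$. Thus
\[
v_a=\chi_aue_a+o(1),\qquad v_b=\chi_bue_b+o(1),\qquad |v_o-me_0-\chi_ae_a-\chi_be_b|\leq2m\eta+o(1).
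\]
Up to errors smaller than $3m\eta$, the distances from $o$ to $a$ and to $b$ therefore decrease at the rates
\begin{equation}\label{rates}
s_a=\frac{5m}{13}+(1-u)\chi_a-\mu\chi_b,\qquad s_b=pu+(1-u)\chi_b-\mu\chi_a.
\end{equation}
Recall that $4m\eta<\varepsilon u<1/40$.

At step $k_0$ we have $\chi_a=\chi_b=0$ and $K_{k_0}=n+m+1$, so $h_{k_0}=h(1+o(1))$. By \eqref{park} and \eqref{rates}, at step $k_0+1$ we have $\chi_a=1$ and
\[
\Big|\,|x_b-x_o|-1-hu(\xi-p)\Big|<hu\varepsilon.
\]
So $\chi_b$ has the asserted value at that step. While $\chi_a=1$ we have $s_a>1$, so $\chi_a=1$ persists. If $\chi_b=1$, then $s_b\geq1-u-\mu>\frac1{13}-\frac1{20}>\frac1{40}$, so $\chi_b=1$ persists. If $\chi_b=0$, then $s_b<u-\mu<-\frac45$, which proves assertion 2.
\end{proof}

\begin{lem}\label{two}
If $\xi\geq p+\varepsilon$, then $x_b=e_b+O(n^{-2})$ at all times, and the clusters are $F\cup H_1$ and $H_2$.
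\end{lem}

\begin{proof}
By Lemma \ref{decide}, $b$ stays frozen throughout the passage. At its end,
\[
|x_b-x_o|\geq1+\frac{\sigma_2-\sigma_1}{3n}.
\]
After a further time $O(n^{-2})$, in which $o$ moves by $O(n^{-2})$, all of $F$ has left and $o$ freezes. So $b$ is still frozen at time $S/n$.

From then on we argue by induction on the steps. The cliques $F\cup H_1$ and $H_2$ have no outside neighbors, and each contracts towards its mean by a factor of at most $1-nh_k$. The first stays within $O(1/n)$ of $[z(S),z_1]$, and the second stays in its initial ball. The agents $o$, $b$ and the groups $Q_a$, $Q_b$ are frozen. The agent $a$ can move only towards the mean of $Q_a\cup\{o\}$, which is $(1+u/m)e_a+O(1/n)$, so it stays within $O(1/n)$ of $I_a$. By (G1) and (G3), the cliques remain isolated and the frozen agents just listed remain frozen.

The two cliques thus converge to different points. The remaining sets $Q_a\cup\{a\}$, $Q_b\cup\{b\}$ and $\{o\}$ stay apart from each other and from the cliques. Each has at most $m$ agents, so they contain no cluster.
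\end{proof}

\begin{lem}\label{one}
If $\xi\leq p-\varepsilon$, then $|x_b(S/n)-\bar z|<\rho$, where $\bar z=(z_1+z_2)/2$, and the only cluster is $C=F\cup H_1\cup H_2\cup\{b\}$.
\end{lem}

\begin{proof}
\emph{Step 1: $b$ is caught by $H_2$.} Let $c=u\langle g,e_b\rangle>0$, and consider the time interval of length $4n^{-3/2}/c$ that starts at step $k_0+1$. It is contained in the passage. On this interval $x_b=e_b+O(n^{-1/2})$. Outside forces on the agents of $H_2$ are at most $1$ and were absent earlier, so $H_2$ has diameter $O(n^{-3/2})$. The velocity of an agent of $H_2$ is therefore $O(n^{-1/2})$, plus possibly a pull towards $b$.

If $\chi_b=1$ or $\alpha_2\geq1$, then $b$ is active, and
\[
v_b=(1+u-\chi_b)e_b+\alpha_2g+O\big((1+\alpha_2)n^{-1/2}\big).
\]
The direction from $b$ to any agent of $H_2$ is $g+O(n^{-1/2})$. So all distances from $b$ to $H_2$ then decrease at rate at least $c/2$, and $\alpha_2$ cannot decrease. Until $\alpha_2$ becomes positive, Lemma \ref{decide} gives $\chi_b=1$. Hence $b$ is active on the whole interval. The distances start at $1+n^{-3/2}+O(n^{-2})$, so $\alpha_2=n$ at the end of the interval.

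\emph{Step 2: $b$ moves to the midpoint.} Use the time $\sigma=nt$. Step 1 ends at $\sigma=\sigma_1+o(1)$, with $x_b=e_b+o(1)$. While $\alpha_2=n$, equation \eqref{vb} says that the velocity of $b$ in this time is
\[
(z_2-x_b)+\frac{\alpha_1}n(z_1-x_b)+O(1/n),
\]
whereas the agents of $H_1$ and $H_2$ have velocity $O(1/n)$. We have $\alpha_1=0$ until $|x_b-z_1|\leq1+O(1/n)$. Until then $b$ approaches every agent of $H_2$ and follows the curve in (G2) up to $o(1)$. Thus $x_b=y^*+o(1)$ at $\sigma=\sigma_3$.

Transversality means that $\langle z_2-y^*,z_1-y^*\rangle>0$. So in a fixed neighborhood of $y^*$ we have $\alpha_2=n$, and $|x_b-z_1|$ decreases at a rate bounded below, whatever the value of $\alpha_1$. Hence, before $\sigma_3+1$, the agent $b$ reaches the lens
\[
\{y:\ |y-z_1|\leq r,\ |y-z_2|\leq r\}
\]
for some $r\in(0.9,1)$ independent of $n$. On and near this lens $\alpha_1=\alpha_2=n$, and the velocity of $b$ is $2(\bar z-x_b)+O(1/n)$. The lens is convex and contains $\bar z$ in its interior, so $b$ stays in it. By the choice of $S$, at $\sigma=S$ we have $|x_b-\bar z|\leq\rho/2+o(1)$, and $F$ lies within $\rho/2+o(1)$ of $z_1$.

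\emph{Step 3: collapse.} Let $\bar x$ be the mean of $C$. At the last step before time $S/n$ we have $\bar x=\bar z+O(1/n)$ and
\begin{equation}\label{inv}
x_i\in V\ \mbox{ and }\ |x_i-\bar x|\leq0.6\quad\mbox{for all }i\in C,\qquad |x_b-\bar x|\leq0.1.
\end{equation}
We show that \eqref{inv} persists. While it holds, $C$ has no outside neighbors. Indeed, as in Lemma \ref{two}, $o$, $Q_a$ and $Q_b$ stay frozen, and $a$ stays within $O(1/n)$ of $I_a$.

The mean squared distance from any $i\in C$ to the agents of $C$ is at most $0.72$. So at least $0.28\,\#C>m$ of them lie in $B(x_i,1)$, and all of $C$ is active. A step therefore acts on $C$ by the symmetric stochastic matrix $I-h_kL$, where $L$ is the Laplacian of its neighbor graph. This preserves $\bar x$ and every convex set containing $C$. The agent $b$ is adjacent to all other agents of $C$, so it moves towards $\bar x$. This proves \eqref{inv} at the next step.

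The graph of $C$ contains a spanning star, so the second smallest eigenvalue of $L$ is at least $1$. Each step thus multiplies $(\sum_{i\in C}|x_i-\bar x|^2)^{1/2}$ by at most $1-h_k$, and $C$ converges to $\bar x$. The sets $Q_a\cup\{a\}$, $Q_b$ and $\{o\}$ stay apart and are too small to contain a cluster.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Lemmas \ref{two} and \ref{one} give the two alternatives. The quotient in \eqref{xi} is continuous in $h$ and tends to $-\infty$ as $h\to0$. So each alternative occurs along a sequence $h\to0$. Along each sequence, a subsequence of the polygons converges to a Filippov solution. The separation and exponential contraction estimates in the two lemmas are uniform in $h$, so these solutions have one and two clusters respectively.
\end{proof}

\subsection{Random data and non-existence}

\begin{proof}[Proof of Theorem \ref{th3}]
Rescale so that the interaction range is $1$. The cube then has volume $(1+o(1))N/\lambda$. Take $p=1/2$ and $\varepsilon=1/4$ in Theorem \ref{th2}.

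\emph{Assertion 1.} We let $n$ grow with $N$, so that the outcome is selected before other agents can interfere. Put
\[
\Lambda=\frac{\log N}{\log\log N},\qquad n=\Big\lfloor\frac{\Lambda}{12d+6}\Big\rfloor,\qquad M=2n+3m+1,\qquad D=3(12d+6)S.
\]
Choose at least $cN$ disjoint balls of radius $D+4$ in the cube, with $c>0$ independent of $N$. Call a ball \emph{good} if the points in it, taken relative to its center and suitably ordered, form an element of $U_n$.

First replace the sample by a uniform Poisson process with mean size $N$. The balls are then good independently. The volume of $U_n$ is $(|B(0,1)|\,n^{-3d})^M$, so for some constant $c_1>0$ each ball is good with probability at least
\[
\frac{(c_1n^{-3d})^M}{M!}=\exp\big(-(6d+2+o(1))\,n\log n\big)\geq N^{-1/2}.
\]
Thus there is no good ball with probability at most $e^{-c\sqrt N}$. The process has exactly $N$ points with probability of order $N^{-1/2}$. Conditioning on this event shows that the original sample has a good ball with probability tending to one.

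Next let $j=\lceil2\Lambda\rceil$. For some constant $c_2$, the probability that a sample point has $j$ others within distance $2D+1$ is at most
\[
N\binom Nj\Big(\frac{c_2}N\Big)^j\leq\frac{Nc_2^j}{j!}=N^{-1+o(1)}.
\]
Assume that this does not happen and that there is a good ball, with center $0$. As long as all agents have moved by at most $D$, each has at most $2\Lambda$ neighbors, and hence speed at most $2\Lambda$. Since $2\Lambda S/n<D$ for large $N$, this remains true up to time $S/n$.

The agents that start outside the good ball therefore stay outside $B(0,4)$ up to that time. For $h\leq1/N$, those that start inside stay in $B(0,2)$ by convexity, and evolve as if they were alone. By Lemmas \ref{two} and \ref{one}, $x_b(S/n)$ is close to $e_b$ along one sequence $h\to0$ and close to $\bar z$ along another. So the polygons do not converge, and they have two different Filippov solutions as subsequential limits.

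\emph{Assertion 2.} Now fix one $n$ for which Theorem \ref{th2} holds. Consider the corner of the cube in which the sum of the coordinates is less than $3d+4\sqrt d$. With probability tending to a positive limit, the points in this corner form an element of $U_n$ translated by $(3,\dots,3)$. They lie in a ball of radius $2$, and all other points lie in a half-space at distance $2$ from that ball. Both sets are convex, so for $h\leq1/N$ the two groups never interact. Theorem \ref{th2} applies to the first group for all time.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr1}]
Place an agent $i$ at $(0,0)$ and an agent $j$ at $(-1,0)$. Place $m-1$ agents at $(\frac9{10},0)$, place $m$ agents at $(-1+\frac1{10m},\frac12)$, and put any remaining agents far away. The only contact is $\{i,j\}$.

Without this edge, $i$ is frozen and $j$ has velocity $(\frac1{10},\frac m2)$, so their approach speed is $\frac1{10}$. With the edge, both are active and the approach speed is
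\[
\frac{11}{10}-\Big(\frac9{10}(m-1)-1\Big)\leq-\frac35.
\]
Write $r=|x_i-x_j|$. In a neighborhood of this configuration, every Carath\'eodory solution therefore satisfies, at almost every time,
\[
\dot r\leq-\tfrac1{20}\ \mbox{ if }r\geq1,\qquad \dot r\geq\tfrac12\ \mbox{ if }r<1.
\]
Since $f$ is bounded, solutions from a smaller neighborhood stay there for a fixed time $t_0>0$. If they start close enough to the configuration, they reach $r=1$ before $t_0/2$. The two inequalities then force $r\equiv1$ up to $t_0$, which contradicts the first of them.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conc}

For $m\leq2$ the DI protocol defines a clustering of almost every dataset, and the Euler scheme finds it for all small steps. The reason is that an agent activated by a new neighbor has at most one other neighbor, and so cannot be pulled away from the new one. From $m=3$ on, agents can come to rest on the edge of each other's range. In dimension at least two, this lets the rounding of a single exit time decide whether two arbitrarily large groups merge.

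Three questions are not settled here. The first is the threshold on the line, where Theorem \ref{th1} applies but our examples do not. The second is whether global Carath\'eodory solutions exist for almost all data when $m=3$. The third is whether the probability in assertion 2 of Theorem \ref{th3} also tends to one. The estimates behind that theorem are only asymptotic, and we make no claim about how often the effect occurs in datasets of practical size.

\end{document}
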